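\documentclass[11pt]{amsart}

\title[Rigidity of random matrices]{On the rigidity of a random matrix\\ over a finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bbm}
\usepackage{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*),labelindent=1em,itemsep=0.5em,topsep=0.5em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rig}{rig}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
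\newcommand{\eps}{\varepsilon}

\allowdisplaybreaks

\begin{document}

\begin{abstract}
Let $\F_q$ be a fixed finite field, and let $\bA$ be a uniformly random $n \times n$ matrix over $\F_q$.
The rigidity of $\bA$ at rank $r$ is the least number of entries of $\bA$ that must be changed to obtain a matrix of rank at most $r$.
We determine it asymptotically, with probability tending to $1$, whenever both $r$ and $n - r$ tend to infinity.
In particular, if $r/n \to \rho \in (0,1)$, then the rigidity is $(\delta + o(1))n^2$, where $\delta \in (0, 1 - 1/q)$ has $q$-ary entropy $(1 - \rho)^2$.
Hence, in this range, the lower bound given by Valiant's counting argument is sharp.
The proof uses the polynomial Freiman--Ruzsa theorem.
\end{abstract}

\maketitle

\section{Introduction}

Fix a finite field $\F_q$, and write $\wt(\bM)$ for the number of nonzero entries of a matrix $\bM$ over $\F_q$ and $\rk(\bM)$ for its rank.

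Migler, Morrison, and Ogle~\cite{MMO} asked how these two quantities are related, and computed the average weight of the matrices of a given rank.
Sanna~\cite{Sanna} showed that the weight of a large random matrix of fixed rank is asymptotically normal, and that so is the number of its entries lying in any given nonempty proper subset of $\F_q$.
Chan and Xiong~\cite{ChanXiong} extended this to several ranges of growing rank, and Gorodetsky~\cite{Gorodetsky} studied the entries of invertible matrices.

Since $\wt(\bM)$ is the Hamming distance of $\bM$ from the zero matrix, these works describe how far a typical rank-$r$ matrix is from one special point.
We study how close the rank-$r$ matrices get to a typical point.
For an $n \times n$ matrix $\bA$, the number
\begin{equation*}
    \rig_r(\bA) := \min\big\{\!\wt(\bA - \bM) : \rk(\bM) \leq r\big\}
\end{equation*}
is the \emph{rigidity} of $\bA$ at rank $r$.
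It was introduced by Valiant~\cite{Valiant} as a tool for circuit lower bounds (see~\cite{Ramya} for a survey).
Valiant proved that over an infinite field the largest value of $\rig_r(\bA)$ is exactly $(n - r)^2$.
Over a finite field, he obtained a lower bound for almost all matrices by counting the sums of a low-rank matrix and a sparse matrix.
Let
\begin{equation*}
    h(\delta) := \delta \log_q (q - 1) - \delta \log_q \delta - (1 - \delta) \log_q (1 - \delta)
\end{equation*}
be the $q$-ary entropy function, which is an increasing bijection $[0, 1 - 1/q] \to [0, 1]$.
With the exact sizes of the two families, the counting argument says that $\rig_r(\bA)$ is rarely much smaller than $h^{-1}\big((1 - r/n)^2\big)\, n^2$.
As far as we know, it has remained open whether this bound is asymptotically attained.

Our main theorem answers this question.

\begin{theorem}\label{thm:main}
    Fix $q$, and let $\bA$ be a uniformly random $n \times n$ matrix over $\F_q$.
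    Suppose that $r \to +\infty$, $k := n - r \to +\infty$, and $r/n \to \rho$.
    Then the following holds with probability tending to $1$.
    \begin{enumerate}
        \item\label{ite:small} If $\rho = 0$, then
        \begin{equation*}
            \rig_r(\bA) = \left(1 - \frac1{q}\right) n^2 - \left(\frac{2\sqrt{(q - 1)\ln q}}{q} + o(1)\right) \sqrt{r n^3} .
        \end{equation*}
        \item\label{ite:linear} If $0 < \rho < 1$, then
        \begin{equation*}
            \rig_r(\bA) = \Big(h^{-1}\big((1 - \rho)^2\big) + o(1)\Big)\, n^2 .
        \end{equation*}
        \item\label{ite:large} If $\rho = 1$, then
        \begin{equation*}
            \rig_r(\bA) = \big(1 + o(1)\big) \max\left\{k,\ \frac{k^2}{2\log_q (n/k)}\right\} .
        \end{equation*}
    \end{enumerate}
\end{theorem}

For instance, halving the rank of a random binary matrix takes about $0.0417\,n^2$ changes.
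In comparison, the natural covering-code construction keeps $r$ columns of $\bA$ and moves each other column to the nearest point of their span.
It makes about $(1 - \rho)\, h^{-1}(1 - \rho)\, n^2$ changes, which is $0.0550\,n^2$ in this example.
Thus the optimum requires choosing the column space and the row space together.

When the rank is proportional to $n$, we also obtain the whole lower tail of the distances from $\bA$ to the rank-$r$ matrices.

\begin{theorem}\label{thm:count}
    Fix $q$, $\rho \in (0,1)$, and $\delta \in (0, 1 - 1/q]$.
    Let $\bA$ be a uniformly random $n \times n$ matrix over $\F_q$, and suppose that $n \to +\infty$ and $r/n \to \rho$.
    Then, with probability tending to $1$, the number of rank-$r$ matrices $\bM$ with $\wt(\bA - \bM) \leq \delta n^2$ is zero if $h(\delta) < (1 - \rho)^2$, and is
    \begin{equation*}
        q^{(h(\delta) - (1 - \rho)^2 + o(1))\, n^2}
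    \end{equation*}
    if $h(\delta) > (1 - \rho)^2$.
\end{theorem}

In other words, fix a typical $\bA$ and let $\bM$ be a uniformly random rank-$r$ matrix.
To exponential order, $\wt(\bA - \bM)$ has a binomial lower tail, down to the point where there are no matrices left.

We now sketch the proof of the upper bounds in Theorem~\ref{thm:main}.
First, by concentration of measure, for~\ref{ite:small} and~\ref{ite:linear} it suffices to show that a random rank-$r$ matrix plus independent noise on each entry has almost maximal entropy.
This reduction combines two standard ideas of information theory, the blowing-up lemma~\cite{AGK} and soft covering~\cite{HanVerdu}.
Second, we take two conditionally independent decompositions of the noisy matrix.
Their low-rank parts differ by a product $\bX\bY$ with inner dimension $2r$, and we must show that any bias in the entries of $\bX\bY$ is paid for, with the exact constant, by a loss of entropy of $\bX$ and $\bY$.
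Third, this is achieved by a structure lemma (Lemma~\ref{lem:structure}), which is the main new step.
It rests on the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao~\cite{GGMT}, applied as in the work of Ben-Sasson, Lovett, and Ron-Zewi on approximate duality~\cite{BLR}.
When $q$ is not prime, that theorem produces only additive subgroups, and these are too numerous to be counted.
We therefore make each such subgroup a function of the rows of $\bX$ already exposed and of a single $\F_q$-subspace, and we count only the latter.
Finally, part~\ref{ite:large} follows from a separate and elementary second moment argument.

We do not treat bounded $r$, rectangular matrices, or the maximum of the rigidity over all matrices (see Remark~\ref{rmk:open}).

\section{General notation and definitions}

We write $\log$ for the logarithm in base $q$, $[n]$ for $\{1, \dots, n\}$, $x_+$ for $\max\{x, 0\}$, and $\mathbbm{1}[\,\cdot\,]$ for the indicator of a statement.
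Implied constants may depend on $q$.
The abbreviation \emph{w.h.p.} means ``with probability tending to $1$''.
All random variables take finitely many values.
Entropy, mutual information, and Kullback--Leibler divergence are taken in base $q$, and are denoted by $H$, $I$, and $D$.
We use their basic properties freely (see, e.g., \cite{CoverThomas}).

A \emph{subgroup} of $\F_q^\ell$ is an additive subgroup, while a \emph{subspace} is an $\F_q$-linear subspace.
For a subgroup $G$ we put $\dim G := \log |G|$, which need not be an integer, and we write $\langle G \rangle$ for the subspace spanned by $G$.
We denote the standard bilinear form on $\F_q^\ell$ by $x \cdot y$, and we fix a nontrivial additive character $\psi$ of $\F_q$.

We will use the following standard estimates.
The space $\F_q^\ell$ has at most $4q^{j(\ell - j)}$ subspaces of dimension $j$.
Among the $n \times n$ matrices, at most $4q^{r(2n - r)}$ have rank at most $r$, and at least $q^{r(2n - r)}/4$ have rank exactly $r$.
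For $\delta \leq 1 - 1/q$, at most $q^{h(\delta) n^2}$ of them have weight at most $\delta n^2$.

\section{Preliminaries on entropy and characters}

\subsection{Two entropy inequalities}

\begin{lemma}\label{lem:gibbs}
    Let $P$ and $Q$ be probability measures on a finite set.
    \begin{enumerate}
        \item\label{ite:gibbs} For every positive function $g$, we have $\E_P[\log g] \leq D(P \,\|\, Q) + \log \E_Q[g]$.
        \item\label{ite:event} If $0 < \tau \leq 1$ and $Q(\mathcal{E}) \leq \tau$, then $P(\mathcal{E}) \log(1/\tau) \leq D(P \,\|\, Q) + 1$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    Both facts are classical.
    The first is Jensen's inequality for $\E_P[\log(gQ/P)]$.
    The second follows from the first with $g = 1 + \mathbbm{1}[\mathcal{E}]/\tau$.
\end{proof}

\subsection{Large Fourier coefficients}

Let $p$ be the characteristic of $\F_q$.

\begin{lemma}\label{lem:pfr}
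    There is a constant $c_p > 0$ with the following property.
    Let $R \geq 2$, and let $S$ be a nonempty subset of a finite abelian group of exponent dividing $p$.
    Suppose that $s_1 - s_2 = s_3 - s_4$ has at least $|S|^3/R$ solutions in $S$.
    Then there is a subgroup $W$ with $|W| \leq |S|$ such that some coset of $W$ contains at least $R^{-c_p}|S|$ elements of $S$.
\end{lemma}
\begin{proof}
    The Balog--Szemer\'edi--Gowers theorem \cite[Section~2.5]{TaoVu} gives $S' \subseteq S$ with $|S'| \geq R^{-O(1)}|S|$ and $|S' + S'| \leq R'|S'|$, where $R' = R^{O(1)}$.
    By~\cite[Theorem~1.1]{GGMT}, such a set $S'$ is covered by $(2R')^{O(p^3)}$ cosets of a subgroup of size at most $|S'|$.
    Take the coset that contains the most elements of $S'$.
\end{proof}

The next lemma says that a random vector with many large Fourier coefficients is partly concentrated on few cosets of small subgroups.
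Its proof adapts the argument of~\cite[Section~2]{BLR}.

\begin{lemma}\label{lem:duality}
    For all $\gamma, \eta \in (0,1)$ there is an integer $K$ such that the following holds for all large $\ell$.
    Let $G$ be a subgroup of $\F_q^\ell$, let $z$ be a random element of $G$, and let $S$ be the set of characters $\chi$ of $G$ with $|\E[\chi(z)]| \geq \gamma$.
    Then there are at most $K$ disjoint sets $L_1, L_2, \ldots \subseteq G$, and subgroups $G^{(1)}, G^{(2)}, \ldots$ of $G$, such that:
    \begin{enumerate}
        \item each $G^{(i)}$ has index at least $q^{-\eta\ell}|S|$ in $G$;
        \item each $L_i$ is covered by at most $q^{\eta\ell}$ cosets of $G^{(i)}$;
        \item $\PP\big[z \in \bigcup_i L_i\big] \geq \gamma/2$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    Put $J := \lceil 4c_p/\eta \rceil$, $\gamma_0 := \gamma/2$, and $\gamma_{j+1} := \gamma_j^2/2$.
    We construct the sets one at a time.
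    Suppose that those found so far have total probability less than $\gamma/2$, and let $\nu$ be the restriction of the law of $z$ to the complement of their union.
    Define
    \begin{equation*}
        \widehat{\nu}(\chi) := \sum_{v \in G} \nu(v)\chi(v)
        \quad\text{and}\quad
        S_j := \big\{\chi : |\widehat{\nu}(\chi)| \geq \gamma_j\big\} .
    \end{equation*}
    Then $\varnothing \neq S \subseteq S_0 \subseteq S_1 \subseteq \cdots$, and so $|S_{j+1}| \leq q^{\ell/J}|S_j|$ for some $j < J$.
    Choose complex numbers $\xi_\chi$ of modulus $1$ with $\xi_\chi \widehat{\nu}(\chi) = |\widehat{\nu}(\chi)|$.
    By the Cauchy--Schwarz inequality,
    \begin{equation*}
        \gamma_j^2 |S_j|^2 \leq \sum_{v \in G} \nu(v) \Big|\sum_{\chi \in S_j} \xi_\chi \chi(v)\Big|^2 \leq \sum_{\chi, \chi' \in S_j} \big|\widehat{\nu}(\chi\overline{\chi'})\big| .
    \end{equation*}
    Hence $\chi\overline{\chi'} \in S_{j+1}$ for at least $\gamma_{j+1}|S_j|^2$ pairs $(\chi, \chi') \in S_j^2$.
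    By Cauchy--Schwarz again, the number of solutions of $\chi_1\overline{\chi_2} = \chi_3\overline{\chi_4}$ in $S_j$ is at least
    \begin{equation*}
        \gamma_{j+1}^2 |S_j|^4 / |S_{j+1}| \geq q^{-2\ell/J}|S_j|^3 .
    \end{equation*}
    Lemma~\ref{lem:pfr} now gives a group of characters $W$ with $|W| \leq |S_j|$, and a set $T \subseteq S_j$ contained in a coset of $W$, with $|T| \geq q^{-\eta\ell/2}|S_j|$.
    The common kernel $G'$ of the characters in $W$ has index $|W| \geq |T| \geq q^{-\eta\ell}|S|$ in $G$.

    The function $F(v) := |T|^{-1}\big|\sum_{\chi \in T} \xi_\chi \chi(v)\big|$ takes values in $[0,1]$, is constant on the cosets of $G'$, and satisfies $\sum_v \nu(v)F(v) \geq \gamma_j$.
    Therefore the set $L := \{v : F(v) \geq \gamma_j/2\}$ has $\nu(L) \geq \gamma_j/2$.
    By Parseval's identity, the sum of $F^2$ over $G/G'$ equals $|W|/|T| \leq q^{\eta\ell/2}$.
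    Thus $L$ consists of at most $4\gamma_J^{-2}q^{\eta\ell/2} \leq q^{\eta\ell}$ cosets of $G'$.

    We take $G'$ as the next subgroup, and $L$ minus the previous sets as the next set.
    Each step adds probability at least $\gamma_J/2$, so at most $K := \lceil 2/\gamma_J \rceil$ steps are needed.
\end{proof}

\subsection{A structure lemma}

Consider a random matrix $\bX$ and a random vector $y$.
The next lemma attaches a subgroup $B_t$ of $\F_q$ to each coordinate of $\bX y$.
Any bias of that coordinate inside the cosets of $B_t$ lowers the entropy of $y$.
Nothing is claimed about its bias modulo $B_t$, but if the groups $B_t$ are small then $\bX$ or $y$ loses further entropy.

\begin{lemma}\label{lem:structure}
    Let $\eps \in (0,1)$, let $\ell$ be sufficiently large in terms of $\eps$ and $q$, and let $n \geq \ell/2$.
    Let $\bX \in \F_q^{n \times \ell}$, with rows $x_1, \dots, x_n$, and $y \in \F_q^\ell$ have an arbitrary joint distribution.
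    Then there exist a function $\omega$ of $(\bX, y)$ taking at most $\sqrt{\ell}$ values, and functions $w, B_1, \dots, B_n$ of $(\bX, \omega)$, where $w \in \{0, \dots, \ell\}$ and each $B_t$ is a subgroup of $\F_q$, with the following properties.
    \begin{enumerate}
        \item\label{ite:rows} With $\Lambda := \sum_{t=1}^n (1 - \dim B_t)$, we have
        \begin{equation*}
            H(\bX) \leq \ell n - \E\big[(\Lambda - w)_+(\ell - w)\big] + O(\eps \ell n) .
        \end{equation*}
        \item\label{ite:column} For each subgroup $B$ of $\F_q$, let $g_B$ be a positive function on $\F_q$ that has average $1$ on every coset of $B$ and satisfies $|g_B - 1| \leq \theta$.
        Then
        \begin{equation*}
            H(y \mid \bX) \leq \ell - \E[w] - \sum_{t=1}^n \E\big[\log g_{B_t}(x_t \cdot y)\big] + O(\eps\ell + \eps\theta n) .
        \end{equation*}
    \end{enumerate}
    The implied constants depend only on $q$.
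\end{lemma}

\begin{proof}
    \emph{Step 1: An extremal chain of subgroups.}
    A \emph{scheme} consists of an integer $N \geq 1$, a function $\omega$ of $(\bX, y)$ with values in $[N]$, and random subgroups
    \begin{equation*}
        \F_q^\ell \supseteq G_0 \supseteq G_1 \supseteq \cdots \supseteq G_n .
    \end{equation*}
    We require that $G_0$ is a subspace and is a function of $(\bX, \omega)$, and that for each $t \in [n]$ the subgroup $G_t$ is a function of the \emph{past}
    \begin{equation*}
        \pi_t := (\omega, G_0, x_1, \dots, x_{t-1}) .
    \end{equation*}
    Let $u_t$ be the coset $y + G_t$.
    The \emph{cost} of the scheme is
    \begin{equation}\label{equ:cost}
        \E[\dim G_0] + \frac{\eps}{n}\sum_{t=1}^n \E[\dim G_t] + \frac1{\eps} H(u_n \mid \bX, \omega) + \frac{4\ell \log N}{\log \ell} .
    \end{equation}
    The scheme with $N = 1$ and all $G_t = \F_q^\ell$ costs less than $2\ell$, and only finitely many schemes do so.
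    Fix a scheme of minimal cost.
    It satisfies
    \begin{equation}\label{equ:cheap}
        N \leq \sqrt{\ell} \quad\text{and}\quad H(u_n \mid \bX, \omega) \leq 2\eps\ell .
    \end{equation}
    Put $w := \ell - \dim G_0$ and $c := \dim \langle G_n \rangle \leq \ell - w$.
    Replacing all of $G_0, \dots, G_n$ by $\langle G_n \rangle$ gives another scheme.
    This raises the second term of~\eqref{equ:cost} by at most $\eps\ell$, and does not raise the last two.
    By minimality,
    \begin{equation}\label{equ:span}
        \E[\ell - w - c] \leq \eps\ell .
    \end{equation}

    For $a \in \F_q$, let $\chi_{t,a}$ be the character $v \mapsto \psi(a x_t \cdot v)$ of $G_t$.
    Call $a$ \emph{predictable} at time $t$ if the conditional law of $\chi_{t,a}$ given $\pi_t$ assigns mass greater than $q^{-\eps\ell}$ to the value actually taken.
    The set $\mathcal{P}_t$ of predictable elements is a function of $(\pi_t, x_t)$, and hence of $(\bX, \omega)$.
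    We define
    \begin{equation*}
        B_t := \big\{b \in \F_q : \psi(ab) = 1 \text{ for all } a \in \mathcal{P}_t\big\} .
    \end{equation*}

    \smallskip
    \emph{Step 2: Proof of~\ref{ite:rows}.}
    The tuple $(\omega, w, c, \mathcal{P}_1, \dots, \mathcal{P}_n)$ has entropy $O(n)$.
    Fix its value, and let us count the possible matrices $\bX$.
    There are at most $4q^{w(\ell - w)}$ choices for $G_0$.
    Suppose that $G_0$ and $x_1, \dots, x_{t-1}$ have been chosen, so that $\pi_t$ and $G_t$ are known.
    For each $a \in \mathcal{P}_t$ there are at most $q^{\eps\ell}$ choices for $\chi_{t,a}$.
    These characters determine $x_t$ modulo the subgroup
    \begin{equation*}
        \big\{x \in \F_q^\ell : x \cdot v \in B_t \text{ for all } v \in G_t\big\} .
    \end{equation*}
    Since $G_t \supseteq G_n$ contains $c$ vectors that are linearly independent over $\F_q$, this subgroup has at most $|B_t|^c q^{\ell - c} = q^{\ell - (1 - \dim B_t)c}$ elements.
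    Hence the logarithm of the number of possible matrices is at most
    \begin{equation*}
        \ell n + w(\ell - w) - \Lambda c + O(\eps\ell n) \leq \ell n - (\Lambda - w)(\ell - w) + n(\ell - w - c) + O(\eps\ell n) .
    \end{equation*}
    It is also at most $\ell n$, so we may replace $\Lambda - w$ by $(\Lambda - w)_+$ on the right.
    Averaging over the tuple and using~\eqref{equ:span}, we obtain~\ref{ite:rows}.

    \smallskip
    \emph{Step 3: Unpredictable characters are unbiased.}
    For each fixed $v \in \F_q^\ell$, put
    \begin{equation*}
        \beta_t(v) := \E\big[\psi(v \cdot y) \mid \pi_t, u_t\big] .
    \end{equation*}
    Thus $\beta_t$ is a random function determined by $(\pi_t, u_t)$.
    We claim that, for every $a \in \F_q$,
    \begin{equation}\label{equ:unbiased}
        \frac1{n}\sum_{t=1}^n \E\Big[\mathbbm{1}[a \notin \mathcal{P}_t]\, |\beta_t(a x_t)|\Big] \leq 2\eps .
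    \end{equation}
    We use the constants
    \begin{equation*}
        \tau := q^{-3/\eps}, \quad \gamma := \frac{\eps^2\tau}{8}, \quad \zeta := \frac{\tau\gamma}{8}, \quad \sigma := \frac{\tau\zeta\eps}{10}, \quad \eta := \frac{\sigma\zeta\eps^3}{8} ,
    \end{equation*}
    and the integer $K$ that Lemma~\ref{lem:duality} associates with $\gamma$ and $\eta$.

    Let $\mathcal{E}_t$ be the event that $a \notin \mathcal{P}_t$ and $|\beta_t(a x_t)| \geq \eps$.
    It depends only on $(\pi_t, u_t, x_t)$.
    Let $P_t$ be the law of this triple.
    Let $Q_t$ be the law with the same marginals of $(\pi_t, u_t)$ and $(\pi_t, x_t)$ under which $u_t$ and $x_t$ are independent given $\pi_t$.
    By the chain rule,
    \begin{equation*}
        \sum_{t=1}^n D(P_t \,\|\, Q_t) = \sum_{t=1}^n I(x_t ; u_t \mid \pi_t) \leq \sum_{t=1}^n I(x_t ; y \mid \pi_t) \leq H(y) \leq 2n .
    \end{equation*}
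    If the average of $Q_t(\mathcal{E}_t)$ over $t$ is at most $\tau$, then Lemma~\ref{lem:gibbs}\ref{ite:event}, applied with $t$ uniform in $[n]$, shows that the average of $P_t(\mathcal{E}_t)$ is at most $3/\log(1/\tau) = \eps$.
    This gives~\eqref{equ:unbiased}.
    So suppose that the average of $Q_t(\mathcal{E}_t)$ exceeds $\tau$.
    We will construct a cheaper scheme.

    Put $m := \lfloor \sigma n \rfloor$.
    By telescoping, $\sum_{t \leq n - m} (\dim G_t - \dim G_{t+m}) \leq m\ell$.
    Hence all but at most $m + 4m/(\zeta\eps) \leq \tau n/2$ values of $t$ satisfy
    \begin{equation}\label{equ:slow}
        t + m \leq n \quad\text{and}\quad \E[\dim G_t - \dim G_{t+m}] \leq \zeta\eps\ell/4 .
    \end{equation}
    We can therefore fix $t$ satisfying both~\eqref{equ:slow} and $Q_t(\mathcal{E}_t) \geq \tau/2$.
    Call a value $\pi$ of $\pi_t$ \emph{rich} if $Q_t(\mathcal{E}_t \mid \pi_t = \pi) \geq \tau/4$.
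    Then $\pi_t$ is rich with probability at least $\tau/4$.

    In this paragraph we condition on $\pi_t = \pi$, where $\pi$ is rich.
    Let $y'$ be a conditionally independent copy of $y$ given $u_t$, and put $z := y - y' \in G_t$.
    For every fixed $x$ we have $\E[\psi(ax \cdot z)] = \E\big[|\beta_t(ax)|^2\big]$.
    Hence, if $\alpha$ denotes the law of $\chi_{t,a}$, richness gives
    \begin{equation*}
        \sum_{\chi \,:\, \alpha(\chi) \leq q^{-\eps\ell}} \alpha(\chi)\, \E[\chi(z)] \geq \frac{\eps^2\tau}{4} = 2\gamma .
    \end{equation*}
    The characters in this sum with $\E[\chi(z)] \geq \gamma$ have total $\alpha$-mass at least $\gamma$, so there are at least $\gamma q^{\eps\ell}$ of them.
    Lemma~\ref{lem:duality} yields sets $L_i$ and subgroups $G^{(i)}$ of $G_t$, depending only on $\pi$.
    As $\ell$ is large,
    \begin{equation}\label{equ:drop}
        \dim G^{(i)} \leq \dim G_t - \eps\ell/2 .
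    \end{equation}
    Moreover, $y - y' \in \bigcup_i L_i$ with probability at least $\gamma/2$.
    By averaging over $y'$, for each value $u$ of $u_t$ we can choose a vector $y_0(\pi, u) \in u$ so that $y - y_0(\pi, u_t) \in \bigcup_i L_i$ with probability at least $\gamma/2$.

    Now define $\kappa := i$ if $\pi_t$ is rich and $y - y_0(\pi_t, u_t) \in L_i$, and $\kappa := 0$ in all other cases.
    Then $\kappa$ is a function of $(\bX, y)$, and $\PP[\kappa \neq 0] \geq \zeta$.
    Put $\omega^* := (\omega, \kappa)$ and
    \begin{equation*}
        G_s^* := \begin{cases}
            G_s \cap G^{(\kappa)} & \text{if } \kappa \neq 0 \text{ and } s \geq t ; \\
            G_s & \text{otherwise} .
        \end{cases}
    \end{equation*}
    Since $G^{(\kappa)}$ is a function of $(\pi_t, \kappa)$, this is a scheme, with $(K + 1)N$ in place of $N$.
    We compare the four terms of its cost with those of~\eqref{equ:cost}.

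    The first term is unchanged.
    For $t \leq s \leq t + m$, it follows from~\eqref{equ:drop} that
    \begin{equation*}
        \dim G_s - \dim G_s^* \geq \mathbbm{1}[\kappa \neq 0]\, \eps\ell/2 - (\dim G_t - \dim G_{t+m}) .
    \end{equation*}
    By~\eqref{equ:slow}, the right-hand side has expectation at least $\zeta\eps\ell/4$.
    Since $m + 1 \geq \sigma n$, the second term falls by at least $\sigma\zeta\eps^2\ell/4$.

    Next, $(\bX, \omega^*, u_n)$ determines $(\pi_t, u_t, \kappa)$.
    If $\kappa \neq 0$, it therefore leaves at most $q^{\eta\ell}$ possibilities for $y + G^{(\kappa)}$, and hence for $y + G_n^* = u_n \cap (y + G^{(\kappa)})$.
    So the third term rises by at most $\eta\ell/\eps = \sigma\zeta\eps^2\ell/8$.
    The fourth term rises by $4\ell\log(K + 1)/\log\ell$.
    For large $\ell$ the cost has decreased, which is a contradiction.
    This proves~\eqref{equ:unbiased}.

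    \smallskip
    \emph{Step 4: Proof of~\ref{ite:column}.}
    Put $I_t := I(x_t ; y \mid \pi_t, u_t)$, so that $H(y \mid \pi_t, u_t, x_t) = H(y \mid \pi_t, u_t) - I_t$.
    For $t < n$, the pair $(\pi_{t+1}, u_{t+1})$ determines $(\pi_t, u_t, x_t)$.
    Also, $H(y \mid \pi_1, u_1) \leq \E[\dim G_0] = \ell - \E[w]$.
    It follows that $H(y \mid \bX, \omega, u_n) \leq \ell - \E[w] - \sum_t I_t$.
    Together with~\eqref{equ:cheap}, this gives
    \begin{equation}\label{equ:chain}
        H(y \mid \bX) \leq \ell - \E[w] - \sum_{t=1}^n I_t + O(\eps\ell) .
    \end{equation}

    Write $g_B(d) - 1 = \sum_{a \in \F_q} c_{B,a}\,\psi(ad)$.
    Then $|c_{B,a}| \leq \theta$.
    Since $g_B - 1$ sums to zero on every coset of $B$, we have $c_{B,a} = 0$ whenever $d \mapsto \psi(ad)$ is trivial on $B$.
    In particular, $c_{B_t,a} = 0$ for $a \in \mathcal{P}_t$.
    Apply Lemma~\ref{lem:gibbs}\ref{ite:gibbs} with $P$ the law of $(\pi_t, u_t, x_t, y)$, and with $Q$ obtained from $P$ by resampling $y$ from its conditional law given $(\pi_t, u_t)$.
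    We get
    \begin{equation*}
        \E\big[\log g_{B_t}(x_t \cdot y)\big] \leq I_t + \log\Big(1 + \theta \sum_{a \in \F_q} \E\Big[\mathbbm{1}[a \notin \mathcal{P}_t]\, |\beta_t(a x_t)|\Big]\Big) .
    \end{equation*}
    By~\eqref{equ:unbiased}, the sum over $t$ of the last term is $O(\eps\theta n)$.
    Now~\ref{ite:column} follows from~\eqref{equ:chain}.
\end{proof}

\section{Further preliminaries}

For $\delta \in (0, 1 - 1/q]$, let $\mu_\delta$ be the probability measure on $\F_q$ with mass $1 - \delta$ at $0$ and mass $\delta/(q - 1)$ at every other element.
Its entropy is $h(\delta)$.

\begin{lemma}\label{lem:noise-mod-B}
    Let $e$ have law $\mu_\delta$, and let $B$ be a subgroup of $\F_q$.
    Then the coset $e + B$ has entropy at least $(1 - \dim B)\, h(\delta)$.
\end{lemma}
\begin{proof}
    Write $q = p^s$, and choose $\F_p$-linear coordinates on $\F_q$ in which $B$ is defined by the vanishing of the first $j$ coordinates.
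    Then $1 - \dim B = j/s$.
    The coordinates $e_1, \dots, e_s$ of $e$ are exchangeable, so $H(e_i \mid e_1, \dots, e_{i-1})$ is nonincreasing in $i$.
    Hence $H(e_1, \dots, e_j) \geq (j/s) H(e)$.
\end{proof}

We can now show that a noisy rank-$r$ matrix has almost maximal entropy as soon as counting permits it.

\begin{lemma}\label{lem:entropy}
    Fix $\delta_0 > 0$.
    Let $r \leq n$ and $\delta \in [\delta_0, 1 - 1/q]$ satisfy $h(\delta) \geq (1 - r/n)^2$.
    Let $\bX_1 \in \F_q^{n \times r}$, $\bY_1 \in \F_q^{r \times n}$, and $\bE \in \F_q^{n \times n}$ be independent, where $\bX_1$ and $\bY_1$ are uniform and $\bE$ has independent entries of law $\mu_\delta$.
    Put $\bZ := \bX_1\bY_1 + \bE$.
    Then
    \begin{equation*}
        H(\bZ) \geq n^2 - o(rn)
    \end{equation*}
    as $r \to +\infty$, uniformly in $n$ and $\delta$.
\end{lemma}
\begin{proof}
    In this proof the implied constants may also depend on $\delta_0$.
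    Put $\ell := 2r$, $\mu := \mu_\delta$, $h := h(\delta)$, and $C := 1 - h$.
    The hypothesis says that
    \begin{equation}\label{equ:capacity}
        Cn^2 \leq r(2n - r) .
    \end{equation}

    Let $(\bX_2, \bY_2, \bE')$ be a conditionally independent copy of $(\bX_1, \bY_1, \bE)$ given $\bZ$, and form the block matrices
    \begin{equation*}
        \bX := \begin{pmatrix} \bX_1 & \bX_2 \end{pmatrix} \in \F_q^{n \times \ell}
        \quad\text{and}\quad
        \bY := \begin{pmatrix} \bY_1 \\ -\bY_2 \end{pmatrix} \in \F_q^{\ell \times n} .
    \end{equation*}
    Then $\bE' = \bE + \bX\bY$.
    Each of the two triples has entropy $\ell n + hn^2$ and determines $\bZ$.
    Therefore
    \begin{equation}\label{equ:two-copies}
        H(\bX) + H(\bY \mid \bX) + H(\bE \mid \bX, \bY) = 2\ell n + 2hn^2 - H(\bZ) .
    \end{equation}
    We bound the left-hand side from above.

    Let $y_1, \dots, y_n$ be the columns of $\bY$, and let $y$ be the column with an independent uniformly random index.
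    Then $H(\bY \mid \bX) \leq nH(y \mid \bX)$.
    Fix $\eps \in (0,1)$ and apply Lemma~\ref{lem:structure} to $(\bX, y)$.
    Let $B_{t,j}$ be the value that $B_t$ takes at $(\bX, y_j)$.
    The array $(B_{t,j})$ has at most $\sqrt{\ell}$ distinct columns, because its $j$th column is determined by $\bX$ and $\omega(\bX, y_j)$.

    We next choose the functions $g_B$.
    Write $\mu(d) = (1 - \vartheta)/q + \vartheta\,\mathbbm{1}[d = 0]$, where $0 \leq \vartheta \leq 1 - \delta_0$.
    Since $C$ is the divergence of $\mu$ from the uniform measure, Pinsker's inequality and~\eqref{equ:capacity} give $\vartheta^2 = O(\ell/n)$.
    Put $f := q\mu$, and let $f_B(d)$ be the average of $f$ over the coset $d + B$.
    Both $f$ and $f_B$ are at least $\delta_0$ and equal to $1 + O(\vartheta)$, and $f/f_B$ has average $1$ on each coset of $B$.
    Hence
    \begin{equation*}
        g_B(d) := \sum_{e \in \F_q} \mu(e)\,\frac{f(e + d)}{f_B(e + d)} = 1 + \vartheta\left(\frac{f(d)}{f_B(d)} - 1\right)
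    \end{equation*}
    satisfies the hypotheses of Lemma~\ref{lem:structure}\ref{ite:column} with $\theta = O(\vartheta^2) = O(\ell/n)$.
    The two parts of that lemma give
    \begin{equation}\label{equ:HXY}
    \begin{split}
        H(\bX) + H(\bY \mid \bX) &\leq 2\ell n - \E\big[(\Lambda - w)_+(\ell - w) + nw\big] \\
        &\quad - \sum_{t,j} \E\big[\log g_{B_{t,j}}(x_t \cdot y_j)\big] + O(\eps\ell n) .
    \end{split}
    \end{equation}

    For all $B$ and $d$, the function $e \mapsto \mu(e) f(e + d) / \big(f_B(e + d)\, g_B(d)\big)$ is a probability measure on $\F_q$.
    Entropy is at most cross-entropy, so we may use this measure, with $B = B_{t,j}$ and $d = x_t \cdot y_j$, to bound the conditional entropy of the entry $e_{t,j}$ of $\bE$.
    Both $e_{t,j}$ and the entry $e'_{t,j} = e_{t,j} + x_t \cdot y_j$ of $\bE'$ have law $\mu$.
    We obtain
    \begin{equation}\label{equ:HE}
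        H(\bE \mid \bX, \bY) \leq (2h - 1)n^2 + \sum_{t,j} \E\big[\log g_{B_{t,j}}(x_t \cdot y_j)\big] + \sum_{t,j} \E\big[\log f_{B_{t,j}}(e'_{t,j})\big] .
    \end{equation}

    It remains to estimate the last sum.
    If $B$ is fixed and $e$ has law $\mu$, then by Lemma~\ref{lem:noise-mod-B}
    \begin{equation*}
        C(B) := \E[\log f_B(e)] = 1 - \dim B - H(e + B) \leq (1 - \dim B)\,C .
    \end{equation*}
    There are $\exp\big(O(n\sqrt{\ell})\big)$ arrays $(B'_{t,j})$ of subgroups with at most $\sqrt{\ell}$ distinct columns.
    For each fixed such array, $\sum_{t,j} \big(\log f_{B'_{t,j}}(e'_{t,j}) - C(B'_{t,j})\big)$ is a sum of $n^2$ independent centered terms of size $O(\vartheta)$.
    By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables \cite[Sections~2.5--2.6]{BLM}, the maximum of these sums over all the arrays has expectation $O\big(\vartheta n (n\sqrt{\ell})^{1/2}\big) = O(\ell^{3/4}n)$.
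    Consequently,
    \begin{equation}\label{equ:typical}
        \sum_{t,j} \E\big[\log f_{B_{t,j}}(e'_{t,j})\big] \leq Cn\,\E[\Lambda] + O(\ell^{3/4}n) .
    \end{equation}

    Inserting~\eqref{equ:HXY}, \eqref{equ:HE}, and~\eqref{equ:typical} into~\eqref{equ:two-copies}, for large $\ell$ we find that
    \begin{equation*}
        H(\bZ) \geq n^2 + \E\big[(\Lambda - w)_+(\ell - w) + nw - Cn\Lambda\big] - O(\eps\ell n) .
    \end{equation*}
    The expression in brackets is never negative.
    For $\Lambda \leq w$ this holds because $C \leq 1$.
    For $w \leq \Lambda \leq n$ the expression is affine in $\Lambda$, and at $\Lambda = n$ it equals
    \begin{equation*}
        (w - r)^2 + r(2n - r) - Cn^2 ,
    \end{equation*}
    which is nonnegative by~\eqref{equ:capacity}.
    Since $\eps$ was arbitrary, the lemma follows.
\end{proof}

From now on, $\bA$ is a uniformly random $n \times n$ matrix over $\F_q$.

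\begin{lemma}\label{lem:covering}
    Suppose that $r \to +\infty$ and $n - r \to +\infty$.
    Let $\delta = \delta(n) \in (0, 1 - 1/q]$ be bounded away from $0$ and satisfy $h(\delta) \geq (1 - r/n)^2$.
    Then w.h.p.\ the number of rank-$r$ matrices $\bM$ with
    \begin{equation*}
        \wt(\bA - \bM) \leq \delta n^2 + o\big(\sqrt{rn^3}\big)
    \end{equation*}
    is at least $q^{h(\delta)n^2 - (n - r)^2 - o(n^2)}$, and in particular is not zero.
\end{lemma}
\begin{proof}
    We keep the notation of Lemma~\ref{lem:entropy}.
    Call a pair of $n \times n$ matrices \emph{good} if the first has rank $r$ and the second has weight within $r^{1/4}n$ of $\delta n^2$.
    Since $n - r \to +\infty$, w.h.p.\ $\bX_1$ and $\bY_1$ have rank $r$.
    Together with Chebyshev's inequality, this shows that $(\bX_1\bY_1, \bE)$ is good w.h.p.
    All rank-$r$ matrices are equally likely values of $\bX_1\bY_1$, so every good pair has probability at most some
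    \begin{equation*}
        \varpi = q^{-r(2n - r) - h(\delta)n^2 + o(n^2)} .
    \end{equation*}

    Let $\mathcal{S}$ be the set of matrices that are the sum of a good pair in at least $q^{-n^2}/(4\varpi)$ ways.
    The probability that $(\bX_1\bY_1, \bE)$ is good and $\bZ \notin \mathcal{S}$ is at most $1/4$.
    Hence $\PP[\bZ \in \mathcal{S}] \geq 1/2$ for large $n$.
    By Lemma~\ref{lem:entropy}, the law of $\bZ$ has divergence $o(rn)$ from the uniform measure.
    Thus Lemma~\ref{lem:gibbs}\ref{ite:event} gives $\PP[\bA \in \mathcal{S}] \geq q^{-o(rn)}$.

    Let $\Delta$ be the Hamming distance from $\bA$ to $\mathcal{S}$.
    Changing one entry of $\bA$ changes $\Delta$ by at most $1$, so the bounded differences inequality \cite[Theorem~6.2]{BLM} gives
    \begin{equation*}
        q^{-o(rn)} \leq \PP[\Delta = 0] \leq \exp\big({-2}\,\E[\Delta]^2/n^2\big) .
    \end{equation*}
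    Therefore $\E[\Delta] = o(\sqrt{rn^3})$, and by Markov's inequality $\Delta = o(\sqrt{rn^3})$ w.h.p.
    The required matrices are the first components of the good pairs whose sum is a fixed element of $\mathcal{S}$ nearest to $\bA$.
\end{proof}

For ranks close to $n$, we use the following second moment bound instead.

\begin{lemma}\label{lem:second-moment}
    Let $k \in [n]$, let $\bE$ and $\bE'$ be independent identically distributed random $n \times n$ matrices of weight at most $t$, and put
    \begin{equation*}
        \Sigma := \sum_{j=1}^k \E\big[q^{\,j(2k - j - \rk(\bE - \bE'))}\big] .
    \end{equation*}
    Then $\PP[\rig_{n-k}(\bA) > t] \leq 4\Sigma$.
\end{lemma}
\begin{proof}
    Let $T$ and $T'$ be uniformly random $k$-dimensional subspaces of $\F_q^n$, with $\bA$, $\bE$, $\bE'$, $T$, $T'$ independent.
    Put $U := \PP[T \subseteq \ker(\bA - \bE) \mid \bA]$.
    Then $\E[U] = q^{-nk}$, and $U > 0$ implies $\rig_{n-k}(\bA) \leq t$.

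    Fix $\bE, \bE', T, T'$, and let $j := \dim(T \cap T')$.
    The probability that $\bA$ agrees with $\bE$ on $T$ and with $\bE'$ on $T'$ is $q^{-n(2k - j)}$ if $T \cap T' \subseteq \ker(\bE - \bE')$, and is zero otherwise.
    This kernel has at most $4q^{j(n - \rk(\bE - \bE') - j)}$ subspaces of dimension $j$, and each of them lies in a random $T$ with probability at most $q^{-j(n - k)}$.
    Hence
    \begin{equation*}
        \frac{\E[U^2]}{\E[U]^2} \leq 1 + \sum_{j=1}^k q^{nj} \cdot \E\big[4q^{\,j(n - \rk(\bE - \bE') - j)}\big] \cdot q^{-2j(n - k)} = 1 + 4\Sigma ,
    \end{equation*}
    and we conclude by Chebyshev's inequality.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:count}}

We start with the counting argument.
For $\delta \leq 1 - 1/q$, the estimates of Section~2 give
\begin{equation}\label{equ:first-moment}
    \E\Big[\big|\{\bM : \rk(\bM) \leq r,\ \wt(\bA - \bM) \leq \delta n^2\}\big|\Big] \leq 4q^{h(\delta)n^2 - (n - r)^2} .
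\end{equation}

\subsection{The case \texorpdfstring{$\rho < 1$}{rho < 1}}

In Theorem~\ref{thm:count}, the vanishing of the count and the upper bound follow from~\eqref{equ:first-moment} and Markov's inequality.
For the lower bound, apply Lemma~\ref{lem:covering} with a fixed $\delta' < \delta$ such that $h(\delta') > (1 - \rho)^2$, and then let $\delta'$ approach $\delta$.
This proves Theorem~\ref{thm:count}.

Now put $\delta_* := h^{-1}\big((1 - r/n)^2\big)$, which is bounded away from $0$ since $\rho < 1$.
By Lemma~\ref{lem:covering}, w.h.p.
\begin{equation}\label{equ:upper}
    \rig_r(\bA) \leq \delta_* n^2 + o\big(\sqrt{rn^3}\big) .
\end{equation}
If $\rho > 0$, then~\eqref{equ:upper} and~\eqref{equ:first-moment}, the latter with $\delta = \delta_* - \eps$ for small fixed $\eps > 0$, give Theorem~\ref{thm:main}\ref{ite:linear}.

Suppose that $\rho = 0$.
As $x \to 0$, we have
\begin{equation*}
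    1 - h\!\left(1 - \frac1{q} - x\right) = \big(1 + o(1)\big)\frac{q^2x^2}{2(q - 1)\ln q} .
\end{equation*}
Since $1 - (1 - r/n)^2 = (2 + o(1))r/n$, it follows that $\delta_* = 1 - 1/q - x_*$, where
\begin{equation*}
    x_* = \big(1 + o(1)\big)\frac{2\sqrt{(q - 1)\ln q}}{q}\sqrt{\frac{r}{n}} .
\end{equation*}
For fixed $\eps > 0$ and $\delta = 1 - 1/q - (1 + \eps)x_*$, the exponent in~\eqref{equ:first-moment} is eventually below $-\eps rn$.
Together with~\eqref{equ:upper}, this gives Theorem~\ref{thm:main}\ref{ite:small}.

\subsection{The case \texorpdfstring{$\rho = 1$}{rho = 1}}

Here $k \to +\infty$ and $k = o(n)$.
Put $t_0 := k^2/(2\log(n/k))$, and fix $\eps \in (0,1)$.
Note that $t_0 = o(k^2)$.
Since $h(\delta) \sim \delta\log(1/\delta)$ as $\delta \to 0$, for every constant $\lambda > 0$ and every $x \sim \lambda t_0$ we have
\begin{equation}\label{equ:sparse}
    h(x/n^2)\,n^2 \sim x\log(n^2/x) \sim \lambda k^2 .
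\end{equation}
Thus~\eqref{equ:first-moment} shows that $\rig_r(\bA) \geq (1 - \eps)t_0$ w.h.p.
Moreover, $\rig_r(\bA) \geq \rk(\bA) - r$, and $\rk(\bA) \geq n - \eps k$ w.h.p., so that $\rig_r(\bA) \geq (1 - \eps)k$ w.h.p.

For the upper bound, let $t := \lceil (1 + \eps)\max\{k, t_0\} \rceil$.
By Lemma~\ref{lem:second-moment}, it suffices to find a law for $\bE$ such that $\Sigma \to 0$.
Write $s := \rk(\bE - \bE')$.
Passing to subsequences, we may distinguish two cases.

Suppose first that $k \leq (\log n)^2$, so that $t = n^{o(1)}$.
Let $\bE$ be the sum of $t$ independent matrices, each having a single nonzero entry, equal to $1$, in a uniformly random position.
Then $\bE - \bE'$ is the product of an $n \times 2t$ matrix whose columns are signed coordinate vectors and a $2t \times n$ matrix whose rows are coordinate vectors.
By Sylvester's rank inequality, $2t - s$ is at most the number of repetitions among the $2t$ row indices plus the number of repetitions among the $2t$ column indices.
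Hence, for $0 \leq v \leq 2t$,
\begin{equation*}
    \PP[s = 2t - v] \leq \binom{4t}{v}\left(\frac{2t}{n}\right)^v \leq \left(\frac{8t^2}{n}\right)^v .
\end{equation*}
The largest term of a geometric progression is the first or the last, and $j(2k - j) \leq k^2$.
Therefore
\begin{equation*}
    \Sigma \leq \sum_{j=1}^k \sum_{v=0}^{2t} q^{j(2k - j - 2t + v)}\left(\frac{8t^2}{n}\right)^v \leq k(2t + 1)\max\left\{q^{-2(t - k)},\ q^{k^2}\left(\frac{8t^2}{n}\right)^{2t}\right\} .
\end{equation*}
Since $k \leq t/(1 + \eps)$ and $q^{k^2} \leq n^{2t/(1 + \eps)}$, the maximum is exponentially small in $t$.
Thus $\Sigma \to 0$.

Suppose now that $k > (\log n)^2$, so that $t \sim (1 + \eps)t_0$ and $n^{6k} = q^{o(k^2)}$.
Put $v := \lceil \eps t_0/2 \rceil$.
Let $\mathcal{C}$ be the set of zero-one matrices of weight $t$ that have fewer than $v$ ones in every union of $3k$ rows and $3k$ columns.
The proportion of zero-one matrices of weight $t$ that are not in $\mathcal{C}$ is at most
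\begin{equation*}
    n^{6k}\, 2^t\, (6k/n)^v = q^{-(\eps/4 + o(1))k^2} .
\end{equation*}
Hence, by~\eqref{equ:sparse}, we have $|\mathcal{C}| \geq \frac12 (n^2/t)^t = q^{(1 + \eps + o(1))k^2}$.
Let $\bE$ be uniform in $\mathcal{C}$.

A matrix of rank at most $3k$ has $3k$ rows spanning its row space and $3k$ columns spanning its column space, and it is determined by its entries in these rows and columns.
(This way of counting sparse low-rank matrices is used in~\cite{GRW}.)
Applying this to $\bE - \bE'$, we see that, for each value of $\bE$, the number of $\bE' \in \mathcal{C}$ with $s \leq 3k$ is at most
\begin{equation*}
    n^{6k}\, q^{h(v/n^2)n^2} = q^{(\eps/2 + o(1))k^2} .
\end{equation*}
It follows that
\begin{equation*}
    \Sigma \leq k\big(q^{-k} + q^{k^2}\,\PP[s \leq 3k]\big) \leq kq^{-k} + kq^{-(\eps/2 + o(1))k^2} \to 0 .
\end{equation*}

In both cases $\rig_r(\bA) \leq t$ w.h.p.
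Letting $\eps \to 0$ gives part~\ref{ite:large}, and Theorem~\ref{thm:main} is proved. \qed

\begin{remark}\label{rmk:trace}
    When $q = p^s$ with $s \geq 2$, the symmetry of the noise used in Lemma~\ref{lem:noise-mod-B} is essential.
    Suppose that the entries of $\bE$ are instead uniform in the kernel of the trace $\F_q \to \F_p$, so that each has entropy $1 - 1/s$.
    This exceeds $(1 - \rho)^2$ when $\rho$ is slightly less than $1/s$.
    However, the entrywise trace of $\bX_1\bY_1 + \bE$ has rank at most $sr$ over $\F_p$.
    So the entropy of $\bX_1\bY_1 + \bE$ falls short of $n^2$ by a positive proportion, and the analogue of Lemma~\ref{lem:entropy} fails for this noise.
\end{remark}

\begin{remark}\label{rmk:open}
    The hypothesis $r \to +\infty$ enters through Lemma~\ref{lem:structure}, and the square shape of the matrices is used in the last inequality in the proof of Lemma~\ref{lem:entropy}.
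    We leave bounded ranks and rectangular matrices open.
    We also do not know whether the upper bound in Theorem~\ref{thm:main}\ref{ite:linear} holds for every matrix, that is, whether random matrices are asymptotically the most rigid ones at ranks proportional to $n$.
\end{remark}

\end{document}
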